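\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\erf}{erf}

\title{When Width Eliminates Spurious Local Minima:\\ Normalized Data and Elliptic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical claim states that a neural network with as many hidden neurons as training samples has no spurious local minima. The claim is known to be false in general, and it has remained open under what conditions it holds. We answer this question for normalized inputs and real-analytic, non-polynomial activations. Width eliminates all spurious local minima on all such data if and only if the activation solves a second-order linear differential equation of a specific form. In that case $N-1$ neurons suffice for $N$ samples, for every convex loss and with no regularizer, and the conclusion extends to deep pyramidal networks. The error function, arctangent and sine belong to this class, while sigmoid, tanh, softplus and GELU do not. On unnormalized Gaussian inputs in dimension $d$, spurious minima appear at the sharp threshold $N=d^2/4$ for activations in the class, and already at $N=O(d)$ for all the others.
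\end{abstract}

\section{Introduction}

Wide neural networks are easier to train than narrow ones. One of the oldest explanations is that a network with at least as many hidden neurons as samples has no spurious local minima. Statements of this kind were published in the 1990s by Poston et al.\ \cite{poston} and by Yu and Chen \cite{yu}, and a deep version was conjectured in \cite{nh}. With the usual definition of a local minimum they are false \cite{petzka,dls}. In particular, Ding, Li and Sun \cite{dls} showed that for a dense class of smooth activations and generic inputs in $\R^d$ with $N>d(d+3)/2$ samples, some labels produce spurious minima at every width.

These counterexamples left open the problem of finding the conditions under which the classical claim is true; see \cite[Section 2.1]{dls} and \cite[Section IV-A]{survey}. Ding, Li and Sun also asked whether their restriction $d=O(\sqrt N)$ can be removed, and noted that their labels form a null set, except in a separate result for the sigmoid with $d=1$.

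Our starting point is an idea of Kazemipour, Larsen and Druckmann \cite{kld} for quadratic networks. If the norm of the input is used as a regressor, then stationarity forces a residual matrix to be traceless. Second-order optimality is then used to make it semidefinite, and a semidefinite traceless matrix is zero. We view this argument as a maximum principle and determine which activations have one. For real-analytic, non-polynomial activations our contributions are as follows.

\begin{enumerate}
\item \textbf{Classification of activations:} On normalized inputs, width eliminates all spurious minima if and only if the activation is \emph{elliptic} (Definition \ref{def:elliptic}). For such activations, $N-1$ neurons make the map from weights to predictions open at every point.
\item \textbf{Classification of inputs:} For an elliptic activation and almost every set of inputs, width eliminates all spurious minima if and only if the inputs lie on an ellipsoid. For Gaussian inputs the threshold is $N=d^2/4$, so the restriction $d=O(\sqrt N)$ of \cite{dls} cannot be removed. For every other activation and one hidden layer, we remove both restrictions at once: $N=O(d)$ samples give spurious minima for an open set of labels.
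\item \textbf{Deep networks:} A sufficiently wide pyramidal network of any depth has no spurious minima on normalized inputs, provided its first layer is elliptic and its other activations are continuous and strictly monotone.
\end{enumerate}

\noindent\textbf{Comparison to Previous Work} The known positive results for wide networks with general data exclude spurious valleys or basins \cite{venturi,nguyen,lds}. They allow flat spurious minima. Results that show a local minimum to be global assume full-rank or nondegeneracy conditions at that point \cite{nh,nr}, essentially independent inputs \cite{gori}, a quadratic activation \cite{sjl}, or a modified and regularized objective \cite{liang}. We know of no earlier theorem excluding all spurious minima for an unregularized network with a non-polynomial activation, arbitrary labels and arbitrarily many samples in fixed dimension. The paper \cite{kld} treats polynomial activations, with width measured against the input dimension, and names other activations only as a general direction. We use its trace argument but none of its theorems.

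Several other ideas are borrowed. Panigrahy et al.\ \cite{panigrahy} applied Earnshaw's theorem to population losses with specially constructed activations. Openness as a route to global optimality is the framework of \cite{nr}. Our spurious minima come from the neuron splitting of Fukumizu and Amari \cite{fa}, recently analyzed further in \cite{plateau}. The constant $1/4$ comes from the solution of the ellipsoid fitting conjecture \cite{ks,mw,cptx}.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:theory} states the results and outlines the arguments, and Section \ref{sec:examples} applies them to common activations. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks with One Hidden Layer}

Throughout, $\sigma:\R\to\R$ is real-analytic and not a polynomial, and the inputs $x_1,\dots,x_N\in\R^d$ are distinct, with $N\ge2$. Put $z_n=(x_n,1)\in\R^{d+1}$. A neuron with weights and bias $q\in\R^{d+1}$ has feature vector
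\[
\psi(q):=\big(\sigma(q^Tz_n)\big)_{n=1}^N\in\R^N .
\]
A network with $k$ hidden neurons and $M$ outputs makes the predictions
\begin{equation}\label{eq:F}
F(c,\lambda,Q):=\one c^T+\sum_{j=1}^k\psi(q_j)\lambda_j^T\in\R^{N\times M},\qquad c,\lambda_j\in\R^M .
\end{equation}
For $M=1$ and labels $y\in\R^N$, the squared loss is $\Ls_k:=\frac12\|y-F\|^2$. Local minima need not be strict, and a local minimum is \emph{spurious} if it is not global. Other notation is listed in Appendix \ref{app:basic}.

\begin{definition}
The inputs are \emph{benign} if $\Ls_k$ has no spurious local minimum for any $y$ and any $k\ge N-1$. A label vector $y$ is \emph{trapping} if $\Ls_k$ has a spurious local minimum for every $k\ge2$.
\end{definition}

\subsection{Local Minima of $\Ls_k$}

For a residual vector $r\in\R^N$ define
\[
g_r(q):=r^T\psi(q),\qquad\text{so that}\qquad \nabla^2g_r(q)=\sum_{n=1}^N r_n\sigma''(q^Tz_n)\,z_nz_n^T .
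\]
The following form of neuron splitting produces all the spurious minima in this paper.

\begin{example}\label{ex:split}
Let $r\ne0$ satisfy $\one^Tr=0$. Suppose $g_r(q_0)=0$ and $g_r\ge0$ near $q_0$. Then $y=c\one+\lambda\psi(q_0)+r$ is trapping for every $c\in\R$ and $\lambda<0$.
\end{example}

\begin{proof}
Take output bias $c$ and set $q_j=q_0$, $\lambda_j=\lambda/k$ for all $j$. The prediction $F_0$ satisfies $y-F_0=r$ and $r^TF_0=0$. At nearby parameters,
\[
\Ls_k=\tfrac12\|r+F_0-F\|^2\ge\tfrac12\|r\|^2-\sum_j\lambda_jg_r(q_j)\ge\tfrac12\|r\|^2 ,
\]
so this point is a local minimum. By Lemma \ref{lem:span} there is a $q$ with $g_r(q)\neq0$. The prediction $F_0+\epsilon\psi(q)$ needs only two neurons and has smaller loss for a suitable $\epsilon$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Elliptic Activations and Normalized Inputs}

Example \ref{ex:split} shows that $g_r$ must be prevented from having a local minimum with value zero. An elliptic equation for $g_r$ does exactly this.

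\begin{definition}\label{def:elliptic}
The activation $\sigma$ is \emph{elliptic} if there are real polynomials $p_0,p_1,p_2$ with $\deg p_i\le i$ and $p_2>0$ on $\R$, and a constant $\gamma$, such that
\begin{equation}\label{eq:ode}
p_2(t)\sigma''(t)+p_1(t)\sigma'(t)+p_0\sigma(t)=\gamma .
\end{equation}
\end{definition}

An \emph{ellipsoid} is a set $\{x:(x-\mu)^TD(x-\mu)=1\}$ with $D\succ0$. Unit-norm inputs and Boolean inputs lie on one. Arbitrary inputs can be placed on one by appending the single feature $(R^2-\|x_n\|^2)^{1/2}$, where $R\ge\max_n\|x_n\|$. This feature plays the role of the norm regressor of \cite{kld}.

\subsection{Main Theorems: One Hidden Layer}

\begin{theorem}[Elliptic activations]\label{thm:open}
Let $\sigma$ be elliptic, let the inputs lie on an ellipsoid, and let $k\ge M(N-1)$. Then $F$ maps open sets to open subsets of $\R^{N\times M}$. Consequently, for every convex $\ell:\R^{N\times M}\to\R$, every local minimum of $\ell\circ F$ attains $\inf\ell$. In particular, the inputs are benign.
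\end{theorem}

\begin{theorem}[Other activations]\label{thm:converse}
If $\sigma$ is not elliptic, there is a constant $C_\sigma$ with the following property. Let $d\ge2$ and $N\ge C_\sigma d$. Let the inputs be i.i.d.\ standard Gaussian, or i.i.d.\ uniform on the unit sphere. Then with probability at least $1-e^{-d}$ there is a nonempty open set of trapping labels.
\end{theorem}

These two theorems immediately give the classification.

\begin{corollary}
For each $d\ge2$ the following are equivalent:
\begin{enumerate}
\item $\sigma$ is elliptic.
\item Every finite set of inputs on the unit sphere of $\R^d$ is benign.
\item For every such set and every $y$, there is some $k\ge2$ for which $\Ls_k$ has no spurious local minimum.
\end{enumerate}
\end{corollary}

The hypothesis on the inputs is also necessary, up to a null set.

\begin{theorem}[Unnormalized inputs]\label{thm:inputs}
Let $\sigma$ be elliptic.
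\begin{enumerate}
\item For all $N,d$ and Lebesgue almost every $(x_1,\dots,x_N)$, either the inputs lie on an ellipsoid and are benign, or they lie on no ellipsoid and admit trapping labels.
\item Let the inputs be i.i.d.\ standard Gaussian, with $d\to\infty$ and $N/d^2\to\alpha\in(0,\infty)$. With probability tending to one, they are benign if $\alpha<1/4$ and admit trapping labels if $\alpha>1/4$.
\end{enumerate}
\end{theorem}

\subsection{Outline of the Proofs}

\begin{itemize}
\item \textbf{Step 1:} (Lemma \ref{lem:pde}) On an ellipsoid, \eqref{eq:ode} becomes one elliptic equation in $q$ satisfied by every $g_r$ with $\one^Tr=0$. Where $g_r$ and its gradient vanish, its Hessian is traceless in a suitable metric. The Hessian is then zero or has a negative direction, as in \cite{kld}.
\item \textbf{Step 2:} For a quadratic activation a zero Hessian already certifies global optimality. Here it does not, since $g_r$ may vanish to high order. We move within a fiber of $F$ to a point near which the fiber confines each redundant neuron to a smooth hypersurface $\{h_j=0\}$.
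\item \textbf{Step 3:} (Lemma \ref{lem:barrier}) If a nearby target cannot be reached, we minimize the distance to it with a small reward for $h_j^2$. The reward makes each trace strictly negative, so every redundant neuron acquires a negative direction. A dimension count combines these into a descent direction, which is a contradiction.
\item \textbf{Step 4:} The converses follow by convex duality. If no positive semidefinite trace identity holds, some residual has a definite Hessian, and Example \ref{ex:split} applies.
\end{itemize}

\subsection{Main Theorem: Deep Networks}

Consider $L\ge2$ hidden layers of widths $k_1,\dots,k_L$, and put $k_{L+1}=M$. Let $T_2\in\R^{N\times k_2}$ be given by \eqref{eq:F} with $k_1$ neurons and $k_2$ outputs, and let
\[
T_{l+1}=\sigma_l(T_l)W_l+\one b_l^T\in\R^{N\times k_{l+1}},\qquad l=2,\dots,L,
\]
where $\sigma_l$ acts entrywise. The prediction is $T_{L+1}$, and all weights and biases are trained.

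\begin{theorem}[Deep networks]\label{thm:deep}
Let $\sigma$ be elliptic, let $\sigma_2,\dots,\sigma_L$ be continuous and strictly monotone, and let the inputs lie on an ellipsoid. Suppose
\[
k_1\ge(N-1)k_2,\qquad k_l\ge k_{l+1}+N-2\quad(2\le l\le L).
\]
Then the map from the parameters to $T_{L+1}$ is open. For every convex $\ell$, every local minimum of $\ell(T_{L+1})$ is global.
\end{theorem}

This covers networks that use $\erf$ or $\arctan$ in every layer. For scalar output, widths $k_1=O(LN^2)$ and $k_l=O(LN)$ for $l\ge2$ suffice.

\section{Examples}\label{sec:examples}

Direct differentiation shows that the following activations are elliptic.

\begin{center}
\begin{tabular}{ll}
\toprule
Activation & Equation \eqref{eq:ode}\\
\midrule
$\erf(t)$ & $\sigma''+2t\sigma'=0$\\
$\arctan t$ & $(1+t^2)\sigma''+2t\sigma'=0$\\
$t/\sqrt{1+t^2}$ & $(1+t^2)\sigma''+3t\sigma'=0$\\
$\frac12(t+\sqrt{t^2+4})$ (squareplus) & $(4+t^2)\sigma''+t\sigma'-\sigma=0$\\
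$e^{-t^2/2}$ & $\sigma''+t\sigma'+\sigma=0$\\
$\sin t$ & $\sigma''+\sigma=0$\\
$e^t$ & $\sigma''-\sigma=0$\\
\bottomrule
\end{tabular}
\end{center}

Sigmoid, tanh, softplus and swish are not elliptic. In each case $\sigma'$ is meromorphic with infinitely many poles. Differentiating \eqref{eq:ode} gives $p_2\sigma'''+(p_2'+p_1)\sigma''+(p_1'+p_0)\sigma'=0$. At a pole where $p_2\ne0$, the first term is more singular than the others, which is impossible.

GELU is not elliptic either. Here $\sigma=tG$, where $G$ is the normal distribution function, and \eqref{eq:ode} reads $(p_1+p_0t)G+((2-t^2)p_2+tp_1)G'=\gamma$. Letting $t\to-\infty$ and then $t\to\infty$ gives $\gamma=0$ and $p_1=-p_0t$. Setting $t=0$ then gives $p_2(0)=0$.

\section{Conclusions and Future Work}

On normalized data, the classical claim about wide networks holds precisely for the elliptic activations. It fails for the sigmoid, for which it was first stated, and holds for $\erf$ and $\arctan$.

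Our theorems concern local minima. They do not exclude degenerate saddle points or trajectories that escape to infinity, so convergence of gradient descent remains a separate question. We also do not know the smallest sufficient width for the squared loss, or whether the trapping labels of Theorem \ref{thm:inputs} form a null set when $\sigma=\erf$.

\begin{thebibliography}{99}
\bibitem{poston} T. Poston, C.-N. Lee, Y. Choie and Y. Kwon. Local minima and back propagation. \emph{IJCNN}, 1991.
\bibitem{yu} X.-H. Yu and G.-A. Chen. On the local minima free condition of backpropagation learning. \emph{IEEE Trans. Neural Networks}, 1995.
\bibitem{nh} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.
\bibitem{petzka} H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. \emph{JMLR}, 2021.
\bibitem{dls} T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Math. Oper. Res.}, 2022. Section numbers refer to arXiv:1911.01413.
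\bibitem{survey} R. Sun, D. Li, S. Liang, T. Ding and R. Srikant. The global landscape of neural networks: an overview. arXiv:2007.01429, 2020.
\bibitem{kld} A. Kazemipour, B. Larsen and S. Druckmann. Avoiding spurious local minima in deep quadratic networks. arXiv:2001.00098, 2020.
\bibitem{venturi} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 2019.
\bibitem{nguyen} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{lds} D. Li, T. Ding and R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039.
\bibitem{nr} M. Nouiehed and M. Razaviyayn. Learning deep models: critical points and local openness. arXiv:1803.02968.
\bibitem{gori} M. Gori and A. Tesi. On the problem of local minima in backpropagation. \emph{IEEE Trans. PAMI}, 1992.
\bibitem{sjl} M. Soltanolkotabi, A. Javanmard and J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans. Inform. Theory}, 2019.
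\bibitem{liang} S. Liang, R. Sun, J. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. \emph{NeurIPS}, 2018.
\bibitem{panigrahy} R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458.
\bibitem{fa} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 2000.
\bibitem{plateau} T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
\bibitem{ks} F. Koehler and Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372, 2026.
\bibitem{mw} T. Misiakiewicz and G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.
\bibitem{cptx} S. de la Cerda, A. Potechin, M. Tulsiani and J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415, 2026.
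\bibitem{agrachev} A. Agrachev and Y. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{behrends} E. Behrends. Where is matrix multiplication locally open? \emph{Linear Algebra Appl.}, 2017.
\end{thebibliography}

\appendix

\section{Notations and Basic Results}\label{app:basic}

We write $A\bullet B=\trace(A^TB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The all-ones vector is $\one$, and $e_i$ is the $i$th coordinate vector. For a subspace $E\subset\R^N$, the space of $N\times M$ matrices with columns in $E$ is $E^M$. The first lemma is standard.

\begin{lemma}\label{lem:span}
If $r\ne0$, then $g_r$ is not identically zero.
\end{lemma}

\begin{proof}
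Choose $v$ such that the numbers $v^Tx_n$ are distinct. Suppose $g_r\equiv0$. Differentiating $g_r(sv,b)$ a total of $m$ times at $s=0$ gives $\sigma^{(m)}(b)\sum_nr_n(v^Tx_n)^m=0$ for all $b$ and all $m\ge0$. No derivative of $\sigma$ vanishes identically, so this Vandermonde system forces $r=0$.
\end{proof}

\begin{lemma}[Trace identity]\label{lem:pde}
Let $\sigma$ be elliptic and let the inputs lie on an ellipsoid. There is an operator
\[
\D g(q):=A(q)\bullet\nabla^2g(q)+\beta(q)^T\nabla g(q)+p_0\,g(q)
\]
with continuous coefficients and $A(q)\succ0$ everywhere, such that $\D\psi=\gamma\one$ coordinatewise.
\end{lemma}

\begin{proof}
Let $A_0\succ0$ be the matrix of the quadratic form $(x,s)\mapsto\frac12[(x-s\mu)^TD(x-s\mu)+s^2]$. Then $z_n^TA_0z_n=1$ for all $n$. Write $p_2(t)=a_0+(a_1t+a_2)^2$ with $a_0>0$, and $p_1(t)=b_1t+b_2$. Define
\[
A(q)=a_0A_0+(a_1q+a_2e_{d+1})(a_1q+a_2e_{d+1})^T,\qquad\beta(q)=b_1q+b_2e_{d+1}.
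\]
Then $z_n^TA(q)z_n=p_2(q^Tz_n)$ and $\beta(q)^Tz_n=p_1(q^Tz_n)$, and the claim is \eqref{eq:ode} at $t=q^Tz_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:open}}

The main lemma combines a barrier, in the spirit of Hopf's maximum principle, with a count of negative directions, as in second-order open mapping theorems \cite[Chapter 20]{agrachev}.

\begin{lemma}\label{lem:barrier}
Let $E\subset\R^N$ be a nonzero subspace and let $\phi:\R^{d+1}\to E$ be smooth with $\D\phi=0$. For $m\ge M\dim E$ define
\[
H(\omega)=\sum_{j=1}^m\phi(q_j)\lambda_j^T\in E^M,\qquad \omega=(\omega_1,\dots,\omega_m),\quad\omega_j=(\lambda_j,q_j).
\]
Let $B$ be a closed ball centered at $\omega^*$. Suppose there are smooth functions $h_j$ with $\nabla h_j(q_j^*)\ne0$ such that
\begin{equation}\label{eq:confine}
\omega\in B,\quad H(\omega)=H(\omega^*)\quad\Longrightarrow\quad h_j(q_j)=0\ \text{ for all }j .
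\end{equation}
Then $H(B)$ is a neighborhood of $H(\omega^*)$ in $E^M$.
\end{lemma}

\begin{proof}
Suppose instead that $V_i\to H(\omega^*)$ with $V_i\in E^M\setminus H(B)$. Put $\epsilon_i=\|V_i-H(\omega^*)\|^{1/2}>0$ and
\[
\chi_j(\omega_j)=\|\omega_j-\omega_j^*\|^4-h_j(q_j)^2,\qquad
J_i(\omega)=\|H(\omega)-V_i\|+\epsilon_i\sum_j\chi_j(\omega_j).
\]
By \eqref{eq:confine} we have $h_j(q_j^*)=0$. Hence at $\omega_j^*$,
\[
\chi_j=0,\qquad\nabla\chi_j=0,\qquad\nabla_q^2\chi_j=-2\nabla h_j\nabla h_j^T .
\]

Let $\omega^i$ minimize $J_i$ over $B$. From $J_i(\omega^i)\le J_i(\omega^*)=\epsilon_i^2$ we get $H(\omega^i)\to H(\omega^*)$ and $\sum_j\chi_j(\omega^i_j)\le\epsilon_i$. By \eqref{eq:confine}, every limit point $\omega$ of the sequence satisfies $\sum_j\|\omega_j-\omega_j^*\|^4\le0$. Thus $\omega^i\to\omega^*$, and $\omega^i$ is interior to $B$ for large $i$. The function $J_i$ is smooth there, since $H(\omega^i)\ne V_i$.

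Define
\[
R_i=\frac{H(\omega^i)-V_i}{\|H(\omega^i)-V_i\|},\qquad g_{ij}(q)=\phi(q)^TR_i\lambda_j^i .
\]
Stationarity of $J_i$ under scaling of $\lambda_j$ and under changes of $q_j$ gives
\[
g_{ij}(q_j^i)=-\epsilon_i(\lambda_j^i)^T\nabla_\lambda\chi_j(\omega_j^i)=o(\epsilon_i),\qquad
\nabla g_{ij}(q_j^i)=-\epsilon_i\nabla_q\chi_j(\omega_j^i)=o(\epsilon_i).
\]
Since $\D g_{ij}=0$, it follows that $A(q_j^i)\bullet\nabla^2g_{ij}(q_j^i)=o(\epsilon_i)$. Therefore the matrix $K_{ij}=\nabla^2g_{ij}(q_j^i)+\epsilon_i\nabla_q^2\chi_j(\omega_j^i)$ satisfies
\[
\epsilon_i^{-1}A(q_j^i)\bullet K_{ij}\longrightarrow-2\,\nabla h_j(q_j^*)^TA(q_j^*)\nabla h_j(q_j^*)<0 .
\]
Fix a large $i$. As $A\succ0$, for each $j$ there is a vector $u_j$ with $u_j^TK_{ij}u_j<0$.

For $t\in\R^m$, consider the line $q_j(\tau)=q_j^i+\tau t_ju_j$, with all $\lambda_j=\lambda_j^i$ fixed. The derivative $\dot H$ at $\tau=0$ is linear in $t$. The quotient of $E^M$ by the span of $R_i$ has dimension less than $m$, so some $t\neq0$ makes $\dot H$ a multiple of $R_i$. Along this line,
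\[
\frac{d^2J_i}{d\tau^2}\Big|_{\tau=0}
=\frac{\|\dot H\|^2-(R_i\bullet\dot H)^2}{\|H(\omega^i)-V_i\|}+\sum_jt_j^2\,u_j^TK_{ij}u_j
=\sum_jt_j^2\,u_j^TK_{ij}u_j<0 .
\]
This contradicts the minimality of $\omega^i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
Let $U$ be an open set of parameters, let $V_0\in F(U)$, and put $Z=U\cap F^{-1}(V_0)$. We show that $F(U)$ is a neighborhood of $V_0$.

\emph{Separating the redundant neurons.} Choose a point of $Z$ at which
\[
S=\operatorname{span}\{\one,\psi(q_1),\dots,\psi(q_k)\}
\]
has the largest dimension, say $s+1$. If $S=\R^N$, varying $c$ and $\lambda$ alone proves the claim, so assume $s+1<N$. After relabeling the neurons, the first $s$ hidden weights $q_1^*,\dots,q_s^*$ of this point give a basis $\one,\psi(q_1^*),\dots,\psi(q_s^*)$ of $S$. Let $Z'$ be the nonempty set of points of $Z$ with $q_j=q_j^*$ for $j\le s$. By maximality of $s$, every point of $Z'$ has $\psi(q_j)\in S$ for all $j$. Fix a nonzero $r\in S^\perp$. Then $g_r(q_j)=0$ throughout $Z'$.

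\emph{Confining them to hypersurfaces.} By Lemma \ref{lem:span} and analyticity, $g_r$ has a finite order of vanishing $\operatorname{ord}(q)$ at each $q$. Choose $\theta^*\in Z'$ minimizing $\sum_{j>s}\operatorname{ord}(q_j)$, and denote its remaining hidden weights by $q_j^*$. Near $q_j^*$ the order is at most $\operatorname{ord}(q_j^*)$. By minimality, there is a neighborhood $U^*\subset U$ of $\theta^*$ such that on $Z'\cap U^*$,
\[
\operatorname{ord}(q_j)=\operatorname{ord}(q_j^*)\ge1\qquad\text{for all }j>s .
\]
Let $h_j$ be a partial derivative of $g_r$ of order $\operatorname{ord}(q_j^*)-1$ with $\nabla h_j(q_j^*)\ne0$. Then $h_j(q_j)=0$ on $Z'\cap U^*$.

\emph{Reaching nearby targets.} Freeze $q_1^*,\dots,q_s^*$. Split the other parameters into $\xi=(c,\lambda_1,\dots,\lambda_s)$ and $\omega=(\lambda_j,q_j)_{j>s}$, so that $\theta^*=(\xi^*,\omega^*)$. Let $\Pi$ be the orthogonal projection onto $E=S^\perp$, and let $\phi=\Pi\psi$. Since $\Pi\one=0$, Lemma \ref{lem:pde} gives $\D\phi=0$. Moreover,
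\[
\Pi F=\sum_{j>s}\phi(q_j)\lambda_j^T=:H(\omega).
\]
The part of $F$ involving $\xi$ is a linear isomorphism onto $S^M$. Hence the equation $(I-\Pi)F=(I-\Pi)V$ has a unique solution $\xi(V,\omega)$, which is continuous and satisfies $\xi(V_0,\omega^*)=\xi^*$. Choose a neighborhood $O$ of $V_0$ and a closed ball $B$ around $\omega^*$ such that $(\xi(V,\omega),\omega)\in U^*$ for all $(V,\omega)\in O\times B$.

If $\omega\in B$ and $H(\omega)=H(\omega^*)$, then $(\xi(V_0,\omega),\omega)\in Z'\cap U^*$. Thus \eqref{eq:confine} holds. Also $k-s\ge M(N-1-s)=M\dim E$. By Lemma \ref{lem:barrier}, for every $V$ close to $V_0$ there is an $\omega\in B$ with $H(\omega)=\Pi V$. The point $(\xi(V,\omega),\omega)$ lies in $U$ and is mapped to $V$. Hence $F$ is open.

Finally, an open map sends a local minimum of $\ell\circ F$ to a local minimum of $\ell$, and the latter is global by convexity.
\end{proof}

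\noindent\textbf{Remark 1:} For $M=1$, the width $N-1$ is optimal for openness. If $k<N-1$, take $c=0$, $\lambda=0$ and $\one,\psi(q_1),\dots,\psi(q_k)$ independent. Nearby predictions lie in subspaces close to the span of these vectors, so they miss every nonzero vector orthogonal to it.

\medskip
\noindent\textbf{Remark 2:} The model of \cite{dls} has no output bias. If $\gamma=0$, as in all the elliptic examples of Section \ref{sec:examples}, the same proof applies to it for $k\ge MN$, with $\one$ omitted from $S$.

\section{Proof of Theorem \ref{thm:converse}}

\begin{lemma}\label{lem:interval}
If $\sigma$ is not elliptic, there is a $T>0$ such that no nonzero tuple $(p_2,p_1,p_0,\gamma)$, with $\deg p_i\le i$ and $p_2\ge0$ on $[-T,T]$, satisfies \eqref{eq:ode} on $[-T,T]$.
\end{lemma}

\begin{proof}
Suppose such a tuple exists for every $T$. By analyticity each one satisfies \eqref{eq:ode} on $\R$. Normalize the coefficient vectors and pass to a limit as $T\to\infty$. This gives a nonzero tuple satisfying \eqref{eq:ode} with $p_2\ge0$ on $\R$.

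If $p_2\equiv0$, then $p_1\not\equiv0$, because $\sigma$ is not constant. Differentiating and multiplying by $p_1$ gives $p_1^2\sigma''+(p_1'+p_0)p_1\sigma'=0$, which has the same form. So we may assume $p_2\not\equiv0$. Since $\sigma$ is not elliptic, after scaling we have $p_2=(t-t_0)^2$. Write $p_1=b_1(t-t_0)+b_2$ and $\sigma=\sum_na_n(t-t_0)^n$. For $n\ge1$,
\[
b_2(n+1)a_{n+1}=-\big(n(n-1)+b_1n+p_0\big)a_n .
\]
If $b_2=0$, then $a_n=0$ for all large $n$. If $b_2\ne0$, then either the series terminates or $|a_{n+1}/a_n|\to\infty$. Each case is impossible for an analytic function that is not a polynomial.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose $\one^Tr=0$, $g_r(q_0)=0$, $\nabla g_r(q_0)=0$ and $\nabla^2g_r(q_0)\succ0$, and suppose $\one$ and $\psi(q_0)$ are linearly independent. Then every $y$ near $r-\psi(q_0)$ is trapping.
\end{lemma}

\begin{proof}
For $y=r-\psi(q_0)$, the point $(c,\lambda,q)=(0,-1,q_0)$ is stationary for $\Ls_1$. The Hessian there is the positive definite form
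\[
\|\dot c\,\one+\dot\lambda\,\psi(q_0)-D\psi(q_0)\dot q\|^2+\dot q^T\nabla^2g_r(q_0)\dot q .
\]
By the implicit function theorem, every nearby $y'$ has a nearby stationary point $(c',\lambda',q')$, with residual $r'$. Stationarity gives $\one^Tr'=0$, $g_{r'}(q')=0$ and $\nabla g_{r'}(q')=0$. Continuity gives $\lambda'<0$ and $\nabla^2g_{r'}(q')\succ0$. Now apply Example \ref{ex:split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Rescalings of the inputs and of the argument of $\sigma$ can be absorbed into $q$. We may therefore assume that the sphere has radius $\sqrt d$ and that $T=1$ in Lemma \ref{lem:interval}. We will construct $r$ satisfying Lemma \ref{lem:stable} at $q_0=e_1$.

\emph{A one-dimensional residual.} Work in $L^2[-1,1]$. By Lemma \ref{lem:interval}, the functions $1,\sigma,\sigma',t\sigma'$ are linearly independent, and their span $\mathcal V$ is disjoint from the compact convex set
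\[
\mathcal K=\Big\{p\sigma'':\ \deg p\le2,\ p\ge0\text{ on }[-1,1],\ \textstyle\int p=1\Big\}.
\]
Let $\rho_0\neq0$ be the element of least norm in $\mathcal K+\mathcal V$, and put $\rho=\rho_0/\|\rho_0\|_{L^2}^2$. Then $\rho$ is continuous and
\begin{equation}\label{eq:rho}
\rho\perp\mathcal V,\qquad\int\rho\,\sigma''p\ge\int p\quad\text{whenever }\deg p\le2\text{ and }p\ge0\text{ on }[-1,1].
\end{equation}

\emph{Population estimates.} Write a random input as $x=(t,x')$, and let $z=(t,x',1)$. In both models the density $\pi$ of $t$ is bounded above and below on $[-1,1]$ by positive absolute constants. Given $t\in[-1,1]$, the vector $x'$ is rotation invariant with covariance $\nu(t)I$, where $\nu=1$ or $\nu=1+(1-t^2)/(d-1)$. Its marginals have kurtosis at most $3$, so H\"older's inequality gives $\E[\,|v^Tx'|\mid t\,]\ge\|v\|/\sqrt3$.

For $|t|\le1$ set
\[
w=\rho(t)/\pi(t),\qquad\Phi=\big(1,\sigma(t),\sigma'(t)z\big)\in\R^{d+3},
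\]
and set $w=0$, $\Phi=0$ otherwise. There is a $\kappa>0$, depending only on $\sigma$, such that for all unit vectors $\xi$ and $u$,
\begin{equation}\label{eq:pop}
\E\,w\,\xi^T\Phi=0,\qquad\E\,w\,\sigma''(t)(u^Tz)^2\ge\tfrac23,\qquad\E|\xi^T\Phi|\ge\kappa,\qquad\E(u^Tz)^2=1 .
\end{equation}
The first relation follows from $\rho\perp\mathcal V$ and the symmetry of $x'$. The last is isotropy. For the second, write $u=(u_1,u',u_{d+1})$ and apply \eqref{eq:rho} to $p=(u_1t+u_{d+1})^2+\nu(t)\|u'\|^2$. For the third, on $|t|\le1$ we have $\xi^T\Phi=f(t)+\sigma'(t)v^Tx'$, where $v$ consists of $d-1$ coordinates of $\xi$, and $f\in\mathcal V$ has the other four as its coefficients. By symmetry of $x'$,
\[
\E\big[\,|\xi^T\Phi|\mid t\,\big]\ge\max\big\{|f(t)|,\ |\sigma'(t)|\,\|v\|/\sqrt3\big\}.
\]
Integrating over $t$ and using the independence of $1,\sigma,\sigma',t\sigma'$ gives $\kappa$.

\emph{Sampling.} Fix $0<\delta<\min\{1,\kappa/2\}$. In both models $x$ is subgaussian with an absolute constant. The four random variables in \eqref{eq:pop} therefore have subexponential norms bounded in terms of $\sigma$. By Bernstein's inequality, for fixed $\xi$ or $u$ each sample mean is within $\delta/2$ of its expectation, except with probability $2e^{-aN}$, where $a=a(\sigma,\delta)>0$. As functions of $\xi$ or $u$, these means are linear forms, quadratic forms or seminorms. A union bound over nets of size $e^{O(d)}$, with constant depending on $\sigma$ and $\delta$, thus gives accuracy $\delta$ for all unit $\xi,u$; see \cite[Sections 2.8, 3.4 and 4.4]{vershynin}. This event has probability at least $1-e^{-d}$ once $N\ge C(\sigma,\delta)d$. We work on it from now on, and note that the inputs are almost surely distinct.

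\emph{Exact correction.} The convex set $\{\frac1N\sum_ns_n\Phi_n:|s_n|\le1\}$ has support function $\frac1N\sum_n|\xi^T\Phi_n|\ge\kappa/2$ on unit vectors. It therefore contains the centered ball of radius $\kappa/2$. Since $\|\frac1N\sum_nw_n\Phi_n\|\le\delta$, there are numbers $|s_n|\le2\delta/\kappa$, with $s_n=0$ when $|t_n|>1$, such that $r_n=w_n-s_n$ satisfies $\sum_nr_n\Phi_n=0$. This says that $\one^Tr=0$, $g_r(e_1)=0$ and $\nabla g_r(e_1)=0$. For every unit $u$,
\[
\frac1Nu^T\nabla^2g_r(e_1)u\ge\frac23-\delta-\frac{2\delta}{\kappa}(1+\delta)\max_{[-1,1]}|\sigma''| .
\]
The right side is positive for a small $\delta$ depending only on $\sigma$. Finally, the $\Phi_n$ span $\R^{d+3}$, so $\one$ and $\psi(e_1)$ are independent. Lemma \ref{lem:stable} completes the proof.
\end{proof}

\noindent\textbf{Remark 3:} The order $N\asymp d$ is optimal when $\sigma'$ has no zeros, as for sigmoid, tanh and softplus, because affinely independent inputs are then benign (compare \cite{gori}). At a local minimum with some $\lambda_j\neq0$, the equation $\nabla g_r(q_j)=0$ forces $r=0$. If $\lambda=0$, small changes of $q_1$ preserve local minimality. Then $g_r$ vanishes on an open set, and again $r=0$.

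\section{Proof of Theorem \ref{thm:inputs}}

Say that the inputs lie on a \emph{convex quadric} if there are a nonzero $A\succeq0$, a vector $\beta$ and a scalar $\beta_0$ with
\begin{equation}\label{eq:quadric}
x_n^TAx_n=\beta_0+\beta^Tx_n\qquad\text{for all }n .
\end{equation}
The next lemma follows the construction of \cite{dls}, with a separation argument in place of their linear independence assumption.

\begin{lemma}\label{lem:quadric}
Inputs that lie on no convex quadric admit trapping labels.
\end{lemma}

\begin{proof}
The compact convex set $\{(x_n^TAx_n)_n:A\succeq0,\ \trace A=1\}$ is disjoint from the subspace $\{(\beta_0+\beta^Tx_n)_n\}$. Strict separation gives an $r$ with $\sum_nr_n=0$, $\sum_nr_nx_n=0$ and $\sum_nr_nx_nx_n^T\succ0$. Choose $b_0$ with $\sigma''(b_0)\ne0$, and replace $r$ by $-r$ if $\sigma''(b_0)<0$. Uniformly for $b$ near $b_0$,
\[
g_r(v,b)=\tfrac12\sigma''(b)\sum_nr_n(v^Tx_n)^2+O(\|v\|^3).
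\]
Thus $g_r$ vanishes at $(0,b_0)$ and is nonnegative nearby, and Example \ref{ex:split} applies.
\end{proof}

\begin{proof}[Proof of Statement 1]
Let $\mathcal E\subset\R^{dN}$ be the set of configurations that lie on an ellipsoid. It is semialgebraic by the Tarski--Seidenberg theorem. Hence $\overline{\mathcal E}\setminus\mathcal E$ has dimension less than $dN$ \cite[Proposition 2.8.13]{bcr} and is a null set. By Theorem \ref{thm:open} and Lemma \ref{lem:quadric}, it suffices to show that every configuration satisfying \eqref{eq:quadric} is in $\overline{\mathcal E}$.

Let $P(x)=x^TAx-\beta^Tx-\beta_0$ and $P_\epsilon(x)=P(x)+\epsilon(\|x\|^2-R^2)$, where $\epsilon>0$ and $R>\max_n\|x_n\|$. Then $P_\epsilon(x_n)<0$, so $\{P_\epsilon=0\}$ is an ellipsoid. Take a unit $v$ with $v^TAv>0$, and choose $v_n=\pm v$ with $\nabla P(x_n)^Tv_n\ge0$. For every $\eta>0$ we have $P(x_n+\eta v_n)>0$. For small $\epsilon$, therefore, $P_\epsilon$ has a zero within distance $\eta$ of each $x_n$.
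\end{proof}

For Statement 2 we use the Gaussian case of \cite[Theorem 1.2]{ks}, which reads as follows. Let $N/d^2\to\alpha\in(0,\infty)$. If $\alpha<1/4$, then with probability tending to one there is a $D\succ0$ with $x_n^TDx_n=1$ for all $n$. If $\alpha>1/4$, then
\[
\Gamma:=\inf_{D\succeq0,\ \trace D=d}\ \inf_{s\ge0}\ \frac1N\sum_{n=1}^N\Big(\frac{x_n^TDx_n}{\sqrt d}-s\Big)^2
\]
converges in probability to a positive constant. This result concerns centered quadrics, so it remains to rule out a linear term.

\begin{proof}[Proof of Statement 2]
The case $\alpha<1/4$ follows from Theorem \ref{thm:open}. Let $\alpha>1/4$. With probability tending to one, the inputs span $\R^d$, $\frac1N\sum_nx_nx_n^T\preceq2I$ and $\max_n\|x_n\|^2\le2d$.

Let $\mathcal C$ be the closure of the convex cone $\{(x_n^TAx_n)_n:A\succeq0\}$. For $A\succeq0$ with $\tau=\trace A$, the sum $\sum_n(x_n^TAx_n-1)^2$ is at least $\tau^2N\Gamma/d$. If $\tau\le1/4$, it is also at least $N/4$, because the average of $x_n^TAx_n$ is at most $1/2$. Hence there is a constant $a>0$ such that $\operatorname{dist}(\one,\mathcal C)^2\ge ad$ with probability tending to one. Let $\one+u$ be the projection of $\one$ onto $\mathcal C$. On this event,
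\[
u^Tv\ge0\quad(v\in\mathcal C),\qquad u^T\one=-\|u\|^2,\qquad\|u\|^2\ge ad .
\]

The vector $u$ and the events above depend only on the matrices $x_nx_n^T$. Given these matrices, the signs of the $x_n$ are independent and uniform. The conditional mean of $\|\sum_nu_nx_n\|^2$ is therefore $\sum_nu_n^2\|x_n\|^2\le2d\|u\|^2$. Fix $\eta>0$ and put $K=\sqrt{2/(a\eta)}$. By Markov's inequality, with probability at least $1-\eta-o(1)$,
\[
\Big\|\sum_nu_nx_n\Big\|\le\sqrt{2d/\eta}\,\|u\|\le K\|u\|^2 .
\]

The half-spaces $\{x:v^Tx\le-2K\}$ with $\|v\|=1$ have a fixed positive Gaussian measure, and their VC dimension is at most $d+1=o(N)$. By the Vapnik--Chervonenkis uniform law of large numbers \cite[Section 8.3]{vershynin}, with probability tending to one every one of them contains an input.

Suppose \eqref{eq:quadric} holds on the intersection of these events. Its left side is nonnegative, so $\beta_0\ge2K\|\beta\|$. Also $\beta_0>0$, since otherwise $\beta=0$ and $Ax_n=0$ for all $n$, which forces $A=0$. Then
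\[
0\le\sum_nu_n\,x_n^TAx_n=-\beta_0\|u\|^2+\beta^T\sum_nu_nx_n\le-\tfrac12\beta_0\|u\|^2<0,
\]
a contradiction. Since $\eta$ is arbitrary, the inputs lie on no convex quadric with probability tending to one, and Lemma \ref{lem:quadric} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:deep}}

The following is an affine version of a known fact about matrix multiplication \cite{behrends,nr}.

\begin{lemma}\label{lem:mult}
If $k\ge k'+N-2$, the map $(H,W,b)\mapsto HW+\one b^T$ from $\R^{N\times k}\times\R^{k\times k'}\times\R^{k'}$ to $\R^{N\times k'}$ is open.
\end{lemma}

\begin{proof}
Fix $(H,W,b)$. If $\rank W=k'$, the map is an affine surjection in $H$ alone. Otherwise the left kernel of $W$ has dimension at least $k-k'+1\ge N-1$. Choose $\Delta\in\R^{N\times k}$ whose first row is zero and whose other rows are independent vectors of this kernel. Then $[\one,\Delta]$ has rank $N$, so $[\one,H+t\Delta]$ has rank $N$ for all but finitely many $t$. For such $t$, the point $(H+t\Delta,W,b)$ has the same image as $(H,W,b)$, and at this point the map is a linear surjection in $(W,b)$. Since $t$ can be arbitrarily small, every neighborhood of $(H,W,b)$ covers a neighborhood of its image.
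\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
By Theorem \ref{thm:open}, $T_2$ is an open function of its parameters. A continuous strictly monotone function is open, and so is its entrywise action on matrices. Products and compositions of open maps are open. Lemma \ref{lem:mult} therefore shows by induction on $l$ that $T_{l+1}$ is an open function of its parameters. The statement about local minima follows as in Theorem \ref{thm:open}.
\end{proof}

\end{document}
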